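# Outer Regular Constraint Sets in Banach Spaces: A Motzkin Theorem at a Point

Claude

*Autonomous unpublished manuscript*

The multiplier rule of Mordukhovich and Mou for optimization on metric spaces assumes that the distance function to the constraint set has a nontrivial outer regular subdifferential. We ask which closed sets satisfy this assumption under every equivalent uniformly Gâteaux differentiable norm. In a uniformly Gâteaux smooth space with the Banach–Saks property, in particular in any superreflexive space, they are exactly the sets that are compactly epi-Lipschitzian and midpoint convex to first order at the reference point. A single norm does not suffice, even in Hilbert space, and the characterization is false in $\ell_1$. In finite dimensions a single smooth norm does suffice. For semialgebraic sets in Euclidean space, outer regularity is equivalent to approximate convexity.

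*Keywords:* Variational analysis, distance function, outer regular subdifferential, approximately convex sets, Motzkin theorem, Banach–Saks property

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46B20, 41A65

## 1. Introduction

Necessary optimality conditions are often derived by penalizing a constraint with a distance function and passing to a weak\* limit of its subgradients. Mordukhovich and Mou [15] did this for the problem

$$\text{minimize } \varphi(w) \text{ over } w\in W \quad\text{subject to}\quad f(w)\in\Theta, \tag{1}$$

where $W$ is a complete metric space and $\Theta$ is a closed subset of a Banach space $X$. Their multiplier rule [15, Theorem 3.1] makes two demands on $\Theta$ at the optimal value $\bar x=f(\bar w)$. The distance function to $\Theta$ must have an *outer regular subdifferential*, and the outer limit of this subdifferential must not contain zero. They verify both demands for approximately convex sets with a tangential relative interior point, using a uniformly Gâteaux differentiable (UG) norm on $X$.

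Problem (1) does not change when $X$ is renormed, but the distance function does. This suggests a question: *which sets satisfy the two demands, whichever UG norm is chosen?*

Our main result answers it for spaces that have a UG norm and the Banach–Saks property. The sets are exactly those that are compactly epi-Lipschitzian at $\bar x$ and satisfy

$$\operatorname{dist}\Big(\frac{x+y}{2},\Theta\Big)=o(\|x-y\|)\qquad\text{as } x,y\to\bar x \text{ in }\Theta. \tag{2}$$

These conditions are sufficient in every space with a UG norm. They are not necessary in $\ell_1$, so the converse depends on the geometry of $X$.

Outer regularity says that the distance function is asymptotically Gâteaux differentiable outside $\Theta$. The result is therefore a local relative of the Bunt–Motzkin theorem [16], by which a nonempty closed subset of Euclidean space with unique nearest points is convex. The infinite-dimensional theorems of this kind that we know use stronger information: Fréchet differentiability, derivatives of norm one, or existence of nearest points [3, 9, 18, 19]. Outer regularity supplies none of these, since it tests only one fixed direction at a time. The main difficulty is to build one norm that detects nonconvexity at infinitely many scales, along chords whose directions may tend weakly to zero. In Euclidean space, related comparisons between convexity defects and gradients of the distance function are due to Attali, Lieutier and Salinas [1].

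Section 2 removes the axiomatic subdifferential from the question and establishes the basic estimates. Section 3 proves the characterization. Section 4 shows that its three restrictions cannot be omitted: the use of all UG norms, the hypothesis on the space, and the compactness hypothesis on the set. Section 5 treats finite dimensions and compares (2) with approximate convexity.

All spaces are real, $\Theta\subset X$ is closed, and $\bar x\in\Theta$. We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls and $B(x;r)$ for $x+r\mathbb B$. The distance to $\Theta$ is $d$, or $d^N$ when it is measured in an equivalent norm $N$. Clarke's directional derivative and subdifferential [5] are $d^\circ(x;h)$ and $\partial d(x)$.

A norm is UG if, for each $h\in X$,

$$\sup_{\|a\|=1}\big(\|a+\tau h\|+\|a-\tau h\|-2\big)=o(\tau)\qquad\text{as }\tau\downarrow0. \tag{3}$$

The estimate is then uniform for $h$ in compact sets. Equivalently, the dual norm is *weak\* uniformly rotund*: if $\|u_k\|=\|v_k\|=1$ and $\|u_k+v_k\|\to2$, then $u_k-v_k\to0$ weak\* [6, Theorem II.6.7]. We call $X$ *UG smooth* if it has an equivalent UG norm. All separable spaces and all superreflexive spaces are UG smooth.

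## 2. Outer Regularity and Midpoint Convexity

We use the topological form of the axioms in [15, Definition 2.5].

**Definition 2.1 (Outer regular subdifferentials).** Let $U=\{x\notin\Theta : \|x-\bar x\|<r\}$ for some $r>0$. A mapping $\mathcal D:U\rightrightarrows X^*$ is an *outer regular subdifferential* of $d$ at $\bar x$ if the following hold.

- **(P1)** Its values lie in $\mathbb B^*$.
- **(P2)** Its graph is norm-to-weak\* closed in $U\times X^*$.
- **(P3)** Each sequence in $U$ tending to $\bar x$ has a subnet along which the weak\* outer limit of $\mathcal D$ is a singleton.
- **(P4)** There are a dense set $U_0\subset U$ and a function $\omega\ge0$, with $\omega(x,\tau)\to0$ as $(x,\tau)\to(\bar x,0^+)$, such that for $x,y\in U_0$ with $\|y-x\|<1$ some $z\in U\cap B(x;\|y-x\|)$ and $u\in\mathcal D(z)$ satisfy
$$d(y)-d(x)\le\langle u,y-x\rangle+\|y-x\|\,\omega(x,\|y-x\|).$$

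Let $\mathcal D'(\bar x)$ be the set of weak\* limits of nets $u_i\in\mathcal D(x_i)$ with $x_i\to\bar x$ in $U$. We call $\mathcal D$ *nontrivial* if $0\notin\mathcal D'(\bar x)$. The set $\Theta$ is *outer regular at $\bar x$*, for the given norm, if $d$ has an outer regular subdifferential there.

Nothing is lost by considering only Clarke's subdifferential.

**Proposition 2.2 (Intrinsic form of outer regularity).** *The set $\Theta$ is outer regular at $\bar x$ if and only if*

$$d^\circ(x;h)+d^\circ(x;-h)\to0\quad\text{as }x\to\bar x,\ x\notin\Theta,\qquad\text{for every }h\in X. \tag{4}$$

*In that case $\partial d$ is an outer regular subdifferential, and $\partial' d(\bar x)\subset\mathcal D'(\bar x)$ for every outer regular subdifferential $\mathcal D$.*

**Proof.** Suppose that $\mathcal D$ satisfies (P1)–(P4), and fix $h\neq0$. The diameter $\delta_h(x)$ of $\langle\mathcal D(x),h\rangle$ tends to zero as $x\to\bar x$. Otherwise weak\* compactness would give a sequence along every subnet of which the outer limit has two points.

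For $x\in U$, the number $d^\circ(x;h)$ is a limit of quotients $(d(y_i)-d(x_i))/t_i$ with $x_i,y_i\in U_0$, $x_i\to x$, $t_i\downarrow0$ and $(y_i-x_i)/t_i\to h$. Hence (P4), (P1) and (P2) give $u\in\mathcal D(x)$ with

$$d^\circ(x;h)\le\langle u,h\rangle+\omega_0(x)\|h\|,\qquad \omega_0(x):=\limsup_{y\to x,\ \tau\downarrow0}\omega(y,\tau).$$

Applying this also to $-h$, we obtain

$$|\langle x^*-u,h\rangle|\le\delta_h(x)+\omega_0(x)\|h\|\qquad\text{for all }x^*\in\partial d(x),\ u\in\mathcal D(x).$$

The right side tends to zero as $x\to\bar x$. This proves (4) and the inclusion.

Conversely, $\partial d$ always satisfies (P1) and (P2). It satisfies (P4) with $\omega=0$ by Lebourg's mean value theorem. If $[x,y]$ meets $\Theta$, one applies that theorem between the last point of intersection and $y$. For (P3), choose $u_k\in\partial d(x_k)$ and a weak\* convergent subnet. By (4), its limit is the only point of the outer limit. $\square$

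**Definition 2.3 (Convexity and compactness at a point).**

(i) The set $\Theta$ is *midpoint convex at $\bar x$* if (2) holds.

(ii) It is *approximately convex at $\bar x$* [15, 17] if for every $\gamma>0$, all $x,y\in X$ sufficiently near $\bar x$ and all $t\in(0,1)$ satisfy

$$d((1-t)x+ty)\le(1-t)d(x)+td(y)+\gamma t(1-t)\|x-y\|. \tag{5}$$

(iii) It is *compactly epi-Lipschitzian* (CEL) *at $\bar x$* [4] if there are a compact set $C$ and $r>0$ such that

$$\big(\Theta\cap B(\bar x;r)\big)+t\mathbb B\subset\Theta+tC\qquad\text{for all }t\in(0,r). \tag{6}$$

Properties (i) and (iii) are unchanged by renorming, and (ii) implies (i). The next fact is in the spirit of Ioffe's dual description of CEL sets [11].

**Proposition 2.4 (Finite-dimensional corrections).** *The set $\Theta$ is CEL at $\bar x$ if and only if there are a finite-dimensional subspace $E$ and $L>0$ such that*

$$\text{for each }x\text{ near }\bar x\text{, some }\xi\in E\text{ satisfies }x+\xi\in\Theta\text{ and }\|\xi\|\le Ld(x). \tag{7}$$

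*These conditions hold whenever $0\notin\partial' d(\bar x)$.*

**Proof.** Condition (7) gives (6) with $C=E\cap L\mathbb B$. Conversely, assume (6), and choose a finite-dimensional $E$ and $R>0$ with $C\subset(E\cap R\mathbb B)+\frac14\mathbb B$. Using (6) with $t=2d(x)$, we find $\xi\in E$ with $\|\xi\|\le2Rd(x)$ and $d(x+\xi)\le d(x)/2$. Iteration gives (7) with $L=4R$.

Now let $0\notin\partial' d(\bar x)$. A basic weak\* neighborhood of zero then misses $\partial d(x)$ for all $x\notin\Theta$ near $\bar x$. So there are a finite-dimensional $E$ and $\kappa>0$ such that all these subgradients satisfy $\|x^*|_E\|>\kappa$. For $x$ near $\bar x$, let $\xi$ minimize $d(x+\xi)+\kappa\|\xi\|$ over $E$. Then $\kappa\|\xi\|\le d(x)$, and Clarke's calculus gives $x^*\in\partial d(x+\xi)$ with $\|x^*|_E\|\le\kappa$. Therefore $x+\xi\in\Theta$. $\square$

**Proposition 2.5 (The distance function is almost affine).** *Let the norm be UG, and let $\Theta$ be midpoint convex at $\bar x$. For every compact $H\subset X$ and $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property. For each $x\notin\Theta$ sufficiently near $\bar x$, some $u\in\mathbb B^*$ satisfies*

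$$|d(z+th)-d(z)-t\langle u,h\rangle|\le\varepsilon|t| \tag{8}$$

*whenever $h\in H$ and $z,\,z+th\in B(x;\delta d(x))$.*

**Proof.** Let $J(a)$ be the derivative of the norm at $a\ne0$. Choose $\tau>0$ so that the left side of (3) is at most $\tau\varepsilon/4$ for all $h\in H$, and put $\delta=\min\{\tau\varepsilon/96,1/12\}$. Suppose that $\|a\|=1$ and that $w\in\mathbb B^*$ satisfies $\langle w,a\rangle\ge1-12\delta$. Evaluating $w$ and $J(a)$ at $a\pm\tau h$ gives

$$|\langle w-J(a),h\rangle|\le\varepsilon/4+24\delta/\tau\le\varepsilon/2\qquad(h\in H). \tag{9}$$

Put $r=d(x)$, $Q=\Theta\cap B(x;(1+3\delta)r)$ and $Y=x-Q+\delta r\mathbb B$. If $x$ is near enough to $\bar x$, then (2) gives $d((p+q)/2)\le\delta r$ for $p,q\in Q$. Hence all $a,b\in Y$ satisfy

$$0<\|a\|\le(1+4\delta)r,\qquad\|a+b\|\ge2(1-2\delta)r.$$

For $w=J(a+b)$ it follows that $\langle w,a\rangle\ge(1-8\delta)r\ge(1-12\delta)\|a\|$, and likewise for $b$. By (9), $|\langle J(a)-J(b),h\rangle|\le\varepsilon$ for $h\in H$.

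Fix $u\in J(Y)$. The mean value theorem gives (8) with $d$ replaced by any of the functions $\|\cdot-p\|$, $p\in Q$. On $B(x;\delta r)$ the function $d$ is their infimum, so it satisfies (8) as well. $\square$

## 3. Characterization of General Constraint Sets

A space has the *Banach–Saks property* if every bounded sequence has a subsequence whose arithmetic means converge in norm. Superreflexive spaces have this property. A bounded sequence $(e_j)$ is *uniformly weakly null* if

$$\sup_{u\in\mathbb B^*}\#\{j:|\langle u,e_j\rangle|>\varepsilon\}<\infty\qquad\text{for every }\varepsilon>0.$$

We use the following theorem of Mercourakis [13]; see also [12, Theorem 2.4]. *In a space with the Banach–Saks property, every bounded sequence has a subsequence of the form $\bar z+e_j$ with $(e_j)$ uniformly weakly null.*

**Theorem 3.1 (Characterization of outer regular sets).** *Let $X$ be a UG smooth Banach space, let $\Theta\subset X$ be closed, and let $\bar x\in\Theta$. Consider the following assertions.*

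*(a) For every equivalent UG norm $N$, the function $d^N$ has a nontrivial outer regular subdifferential at $\bar x$.*

*(b) The set $\Theta$ is CEL at $\bar x$ and is outer regular there for every equivalent UG norm.*

*(c) The set $\Theta$ is CEL and midpoint convex at $\bar x$.*

*Then (c) ⇒ (a) ⇒ (b). If $X$ has the Banach–Saks property, all three are equivalent.*

**Proof.** The implication (a) ⇒ (b) follows from Propositions 2.2 and 2.4. The rest takes six steps. Step 1 proves (c) ⇒ (a), Steps 2 and 3 provide two tools, and Steps 4–6 prove (b) ⇒ (c). Throughout, $\|\cdot\|$ is an arbitrary equivalent UG norm.

*Step 1: sufficiency.* Assume (c). Estimate (8) gives $|\langle x^*-u,h\rangle|\le\varepsilon$ for all $x^*\in\partial d(x)$ and $h\in H$. Hence (4) holds.

For nontriviality, use Proposition 2.5 with $H=C$ from (6) and $\varepsilon=1/8$. Let $x\notin\Theta$ be near $\bar x$, and let $t>0$ be small. Choose $p\in\Theta$ with $\|x-p\|\le d(x)+t/2$, and put $a=(x-p)/\|x-p\|$. By (6), $p+ta-tc\in\Theta$ for some $c\in C$. Thus

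$$d(x-tc)\le\|x-p\|-t\le d(x)-t/2.$$

Now (8) gives $\langle u,c\rangle\ge3/8$, so $\max_{c\in C}\langle x^*,c\rangle\ge1/4$ for every $x^*\in\partial d(x)$. Bounded weak\* convergent nets converge uniformly on $C$. Therefore $0\notin\partial' d(\bar x)$.

*Step 2: a consequence of outer regularity under all UG norms.* Assume (b). Let $A\subset X$ be bounded, convex and symmetric, and let $h\in X$ and $\lambda\in(0,1)$. Let $y_k\to\bar x$ in $\Theta$ and $t_k\to0^+$. We claim that

$$\text{if each }y_k+t_k(h+A)\text{ meets }\Theta,\text{ then }\ \liminf_{k\to\infty}\frac{\operatorname{dist}(y_k+\lambda t_k(h+A),\Theta)}{t_k}=0. \tag{10}$$

We need a standard renorming fact. Let $N_*$ be dual to a UG norm, let $\sigma$ be the support function of a bounded symmetric set, and let $1<q<\infty$. Then $(N_*^q+\sigma^q)^{1/q}$ is dual to a UG norm. Indeed, it is weak\* lower semicontinuous. If $u_k,v_k$ are unit vectors for it whose sums have norms tending to 2, then uniform convexity of $\ell_q^2$ gives

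$$N_*(u_k)-N_*(v_k)\to0,\qquad N_*(u_k)+N_*(v_k)-N_*(u_k+v_k)\to0.$$

Hence $u_k-v_k\to0$ weak\*.

Suppose that the quotients in (10) are at least $3c>0$ for all large $k$. Let $\sigma_A$ be the support function of $A$, and let $N$ be the UG norm with dual $(\sigma_A^2+c^2\|\cdot\|^2)^{1/2}$. Its unit ball contains $A$ and lies in the closure of $A+c\mathbb B$. So the equi-Lipschitz functions $f_k(s)=t_k^{-1}d^N(y_k+t_ksh)$ satisfy

$$f_k(0)=0,\qquad f_k(1)\le1,\qquad f_k(\lambda)\ge\lambda+c_1,$$

with $c_1>0$ independent of $k$. Choose $p\in(1,2)$ with $(\lambda+c_1)^p>\lambda$. There are then $\mu>0$ and an interval $I=[\lambda-\beta,\lambda+\beta]\subset(0,1)$, with $\beta>0$, such that

$$f_k(s)^p>s+\mu\qquad\text{for }s\in I\text{ and all large }k. \tag{11}$$

Put $\psi(s)=|s|^p$ and renorm once more:

$$\widetilde N(z)=\min_{s\in\mathbb R}\big(N(z-sh)^p+\mu\psi(s)\big)^{1/p}.$$

The dual norm is $(N_*^q+\mu^{-q/p}|\langle\cdot,h\rangle|^q)^{1/q}$ with $1/p+1/q=1$, so $\widetilde N$ is UG. The functions $F_k(\tau)=t_k^{-1}d^{\widetilde N}(y_k+t_k\tau h)$ satisfy

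$$F_k(\tau)^p=\min_{s\in\mathbb R}\big[f_k(s)^p+\mu\psi(\tau-s)\big]. \tag{12}$$

Since $\psi'$ oscillates by at most 4 on intervals of length 1,

$$(1-s)\psi(\tau)+s\psi(\tau-1)\le\psi(\tau-s)+1\qquad(0\le s\le1).$$

By this and (11), the bracket in (12) at any $s\in I$ exceeds a convex combination of its values at 0 and 1. Thus no minimizer lies in $I$, whatever $\tau$ is.

For $\tau=0$ the minimizer is $s=0$. Fix $\tau_0>1$ with $1+\mu\psi(\tau_0-1)<\mu\psi(\tau_0-\lambda)$. For $\tau=\tau_0$ all minimizers lie to the right of $I$. The values $\tau\in[0,\tau_0]$ with a minimizer to the left of $I$ form a closed set, as do those with a minimizer to the right. By connectedness, some $\tau_k\in[0,\tau_0]$ has minimizers $s_-<\lambda-\beta$ and $s_+>\lambda+\beta$.

As there are two minimizers, $F_k(\tau_k)>0$. Also $F_k(\tau_k)\le\mu^{1/p}\tau_0$. Using $s_-$ in (12) at $\tau_k-t$, and $s_+$ at $\tau_k+t$, we obtain

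$$\liminf_{t\downarrow0}\frac{2F_k(\tau_k)-F_k(\tau_k-t)-F_k(\tau_k+t)}{t}\ \ge\ \frac{\mu\,[\psi'(\tau_k-\lambda+\beta)-\psi'(\tau_k-\lambda-\beta)]}{p\,F_k(\tau_k)^{p-1}}.$$

The right side has a positive lower bound independent of $k$. The left side is at most the sum in (4) for $d^{\widetilde N}$ at the point $y_k+t_k\tau_kh$. These points lie outside $\Theta$ and tend to $\bar x$. This contradicts (b) and proves (10).

*Step 3: smoothing the norm along a sequence.* Let $(g_j)$ be uniformly weakly null, let $K=\operatorname{co}\{\pm g_j\}$, and let $M,\delta>0$. We construct a convex $M$-Lipschitz function $\phi$ on $X$, and a function $\eta$ with $\eta(\lambda)\to0$ as $\lambda\downarrow0$, such that

$$M\|x\|-\delta\le\phi(x)\le M\|x\|, \tag{13}$$

$$\phi(x-\lambda a)\le\phi(x)-\lambda\langle u,a\rangle+\lambda\eta(\lambda)\qquad(u\in\partial\phi(x),\ a\in K,\ \lambda>0). \tag{14}$$

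The construction adapts the dual convexification used for UG renormings; compare [8].

Put $R=M\sup_j\|g_j\|$. Let $n_i$ bound the number of $j$ with $|\langle u,g_j\rangle|>1/i$, uniformly over $u\in M\mathbb B^*$. Define

$$\theta(s)=\sum_{i\ge1}\frac{\delta\,2^{-i}}{1+n_iR^2}\,(|s|-1/i)_+^2,\qquad\Gamma(u)=\sum_j\theta(\langle u,g_j\rangle).$$

Then $\theta$ is continuous and strictly convex, and $0\le\Gamma\le\delta$ on $M\mathbb B^*$. Hence

$$\phi(x)=\sup_{\|u\|\le M}\big[\langle u,x\rangle-\Gamma(u)\big]$$

is convex and $M$-Lipschitz and satisfies (13). For $u,v\in M\mathbb B^*$ and $a\in K$,

$$\begin{aligned}&\langle u,x+\lambda a\rangle-\Gamma(u)+\langle v,x-\lambda a\rangle-\Gamma(v)\\&\qquad\le2\phi(x)+\lambda\langle u-v,a\rangle-\big[\Gamma(u)+\Gamma(v)-2\Gamma(\tfrac{u+v}2)\big].\end{aligned}$$

The last bracket is nonnegative. If $\langle u-v,a\rangle>\varepsilon$, then $|\langle u-v,g_j\rangle|>\varepsilon$ for some $j$. In that case strict convexity of $\theta$ on $[-R,R]$ bounds the bracket below by some $b(\varepsilon)>0$. It follows that

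$$\phi(x+\lambda a)+\phi(x-\lambda a)-2\phi(x)\le\lambda\varepsilon\qquad\text{whenever }2R\lambda\le b(\varepsilon).$$

Together with the subgradient inequality at $x$, this gives (14).

*Step 4: a finite-dimensional limit set.* Assume (b) and the Banach–Saks property, and suppose that (2) fails. Then there are $c>0$, points $m_k\to\bar x$, numbers $t_k\to0^+$ and unit vectors $z_k$ such that

$$m_k\pm t_kz_k\in\Theta,\qquad d(m_k)\ge ct_k.$$

Let $\Theta_k=t_k^{-1}(\Theta-m_k)$, and let $d_k$ be the distance to $\Theta_k$. Passing to a subsequence, write $z_k=\bar z+e_k$ with $(e_k)$ uniformly weakly null.

Take $E$ from (7), and put $F=E+\mathbb R\bar z$. Give $F$ an inner product and form the orthogonal sum $V=F\oplus\mathbb R$, with norm $|\cdot|$. For $v=(v_1,v_2)\in V$ define

$$T_kv=v_1+v_2e_k.$$

By the Arzelà–Ascoli theorem, we may assume that $d_k\circ T_k$ converges locally uniformly to a Lipschitz function $G$. The closed set $S=\{G=0\}$ contains $\pm(\bar z,1)$ but not the origin. Hence **$S$ is not convex**.

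Applying (7) at $m_k+t_kT_kv$ and passing to the limit gives $L_1>0$ such that

$$\text{for each }v\in V\text{, some }\xi\in E\text{ satisfies }v+(\xi,0)\in S\text{ and }|\xi|\le L_1G(v). \tag{15}$$

*Step 5: a separation property of the limit set.* Let $v^0\notin S$, let $y$ be a nearest point to $v^0$ in $S$, and put $\nu=v^0-y$. We claim that

$$\nu_1\ne0,\qquad\min\{\nu\cdot(y'-y),\ \nu_1\cdot(y_1'-y_1)\}\le0\quad\text{for all }y'\in S. \tag{16}$$

By (15), for small $s>0$ the set $S$ contains a point $y+s\nu+(\xi,0)$ with $|\xi|=O(s)$. If $\nu_1=0$, its squared distance to $v^0$ is $(1-s)^2|\nu|^2+O(s^2)<|\nu|^2$. This is impossible, so $\nu_1\neq0$.

Now suppose that $y'\in S$, that $w=y'-y$, and that

$$2\alpha:=\min\{\nu\cdot w,\ \nu_1\cdot w_1\}>0.$$

Choose $h\in F$ with $\nu_1\cdot h=\max\{\nu\cdot w,\nu_1\cdot w_1\}$. Put

$$M=1+L_1|\nu|,\qquad\varepsilon=\frac{\alpha}{4M},\qquad a_j=T_jw=w_1+w_2e_j.$$

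For all $v\in V$, condition (15) gives

$$\nu\cdot(v-y)-\tfrac12|v-y|^2=\tfrac12\big(|\nu|^2-|v-v^0|^2\big)\le|\nu|\operatorname{dist}(v,S)\le(M-1)G(v). \tag{17}$$

Let $\delta\in(0,1/4)$ be small. The constants in the $O(\sqrt\delta)$ terms below depend only on the objects already chosen. Apply Step 3 to the sequence

$$2w_1,\quad2(2h-w_1),\quad2w_2e_1,\quad2w_2e_2,\ \dots$$

The resulting set $K$ contains every $a_j$ and every $2h-a_j$. For $x\in\Theta_k$ and $|v-y|\le1$, define

$$\Psi_k(x,v)=\phi(T_kv-x)-\nu\cdot(v-y)+|v-y|^2.$$

By (13), $\inf\Psi_k\le Md_k(T_ky)\to0$. By (13) and (17), uniformly in $x$ and $v$,

$$\Psi_k(x,v)\ge\|T_kv-x\|+\tfrac12|v-y|^2-\delta-o(1).$$

Choose $(x_k,v^k)$ with $\Psi_k(x_k,v^k)\le\inf\Psi_k+1/k$ and with $v^k$ minimizing $\Psi_k(x_k,\cdot)$. For large $k$,

$$\|T_kv^k-x_k\|\le2\delta,\qquad|v^k-y|\le2\sqrt\delta<1. \tag{18}$$

Optimality in $v$ gives $u_k\in\partial\phi(T_kv^k-x_k)$ with

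$$T_k^*u_k=\nu-2(v^k-y)=\nu+O(\sqrt\delta). \tag{19}$$

Near optimality in $x$ gives $\phi(T_kv^k-x)\ge\phi(T_kv^k-x_k)-1/k$ for all $x\in\Theta_k$. Combining this with (14) and the Lipschitz bound on $\phi$, we get

$$M\,d_k(x_k+\lambda a)\ge\lambda\big(\langle u_k,a\rangle-\eta(\lambda)\big)-1/k\qquad(a\in K,\ \lambda>0). \tag{20}$$

We next remove the interaction between different scales. Color each pair $j<k$ according to whether $|\langle u_k,e_j\rangle|>\delta$ and whether $|\langle u_j,e_k\rangle|>\delta$. Ramsey's theorem gives an infinite homogeneous set $P$ of large indices. Since $\|u_k\|\le M$ and $(e_j)$ is uniformly weakly null, neither inequality can hold throughout $P$. Thus $|\langle u_k,e_j\rangle|\le\delta$ for distinct $j,k\in P$. For such indices, (19) yields

$$\begin{aligned}\langle u_k,a_k\rangle&=\nu\cdot w+O(\sqrt\delta),\\\langle u_k,a_j\rangle&=\nu_1\cdot w_1+O(\sqrt\delta),\\\langle u_k,h\rangle&=\nu_1\cdot h+O(\sqrt\delta).\end{aligned}$$

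Put $A_0=\operatorname{co}\{\pm(a_j-h):j\in P\}$. If $\delta$ is small enough, then every $u_k$ with $k\in P$ is at least $\alpha$ on

$$h+A_0=\operatorname{co}\{a_j,\ 2h-a_j:j\in P\}\subset K.$$

Let $A=A_0+\varepsilon\mathbb B$, and fix $\lambda\in(0,1)$ with $\eta(\lambda)\le\alpha/2$. By (20),

$$\operatorname{dist}(x_k+\lambda(h+A),\Theta_k)\ge\lambda\varepsilon-\frac1{Mk}\qquad(k\in P).$$

On the other hand, (18) gives

$$d_k(x_k+a_k)\le d_k(T_ky')+\|x_k-T_ky\|=o(1)+O(\sqrt\delta).$$

For small $\delta$ and large $k$ this is less than $\varepsilon$, so $x_k+h+A$ meets $\Theta_k$. These two facts contradict (10) for the points $m_k+t_kx_k$, $k\in P$. This proves (16).

*Step 6: the contradiction.* Since $S$ is closed and not convex, the Bunt–Motzkin theorem gives a point $v^0\in V$ with two distinct nearest points $p,q\in S$. We have

$$(v^0-p)\cdot(q-p)=\tfrac12|q-p|^2>0.$$

So (16) gives $(v_1^0-p_1)\cdot(q_1-p_1)\le0$. Interchanging $p$ and $q$ and adding, we obtain $p_1=q_1$.

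The midpoint $m=(p+q)/2$ is closer to $v^0$ than $p$ is, so $m\notin S$. Let $y$ be a nearest point to $m$ in $S$, and put $\nu=m-y$. One of $p,q$, say $p$, satisfies $\nu\cdot(p-y)\ge|\nu|^2>0$. Since $p_1=m_1$ and $\nu_1\ne0$, also

$$\nu_1\cdot(p_1-y_1)=|\nu_1|^2>0.$$

This contradicts (16) and completes the proof. $\square$

## 4. Outer Regular Sets That Are Not Midpoint Convex

We now show that three features of Theorem 3.1 are essential. We use the fact that the distance to the complement of an open convex set is concave on that set. There its Clarke subgradients are its supergradients.

The first example is a conical form of the classical ellipsoid without a shortest axis.

**Example 4.1 (One norm is not enough).** *In the Hilbert space $\mathbb R\oplus_2\ell_2$, the cone*

$$\Theta=\Big\{(t,x):t\le\Big(\sum_{n\ge1}\tfrac{n}{n+1}x_n^2\Big)^{1/2}\Big\}$$

*is CEL at the origin, and $\partial d$ is a nontrivial outer regular subdifferential there. Yet $\Theta$ is not midpoint convex at the origin.*

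The set is the hypograph of a Lipschitz function, so it is CEL. It is a closed nonconvex cone, so (2) fails.

Its complement $\Omega$ is an open convex cone. For $z\in\Omega$ we have $d(z)=\inf_{u\in K_0}\langle u,z\rangle$, where $K_0$ is the set of unit vectors $(\alpha,v)$ with $\alpha\ge(\sum(1+1/n)v_n^2)^{1/2}$. This set is the intersection of the unit sphere with

$$K=\Big\{(\alpha,v)\in\mathbb B:\ \alpha\ge\Big(\tfrac12+\tfrac12\sum v_n^2/n\Big)^{1/2}\Big\}.$$

The set $K$ is weakly compact and convex, and the midpoint of any two distinct points of $K$ is interior to it. Each interior point is a weak limit of points of $K_0$: add a suitable multiple of the $n$th basis vector and let $n\to\infty$. Hence $d(z)=\min_{u\in K}\langle u,z\rangle$, and the minimizer is unique. Thus $\partial d(z)$ is a single point of $K$. Since $0\notin K$, the assertion follows from Proposition 2.2.

The next example rests on a familiar convex function on $\ell_1$ that is Gâteaux but not Fréchet differentiable at zero. The ambient space is isomorphic to $\ell_1$ and is UG smooth.

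**Theorem 4.2 (Failure of the characterization in $\ell_1$).** *In $\mathbb R\times\ell_1$, let*

$$\Theta=\{(t,x):t\le g(x)\},\qquad g(x)=\sum_{n\ge1}|x_n|^{1+1/n}.$$

*Then $\Theta$ is CEL but not midpoint convex at the origin. For every equivalent norm $N$, the mapping $\partial d^N$ is a nontrivial outer regular subdifferential there.*

**Proof.** The function $g$ is convex and continuous. On the ball of radius $\rho\le1$, its $n$th term has Lipschitz constant $(1+1/n)\rho^{1/n}\le2$. Hence $\Theta$ is CEL at the origin. Dominated convergence also gives, for each fixed $a\in\ell_1$,

$$g(x+ra)-g(x)=o(r)\qquad\text{as }(x,r)\to(0,0^+). \tag{21}$$

Let $A$ be the unit ball of $N$, and let $P_m$ be the projection onto the coordinates $n>m$. Put

$$\Lambda=\lim_{m\to\infty}\ \sup_{(\tau,a)\in A}\big(\|P_ma\|_1-\tau\big),\qquad\Phi(x,r)=\sup_{(\tau,a)\in A}\big(g(x+ra)-r\tau\big).$$

The suprema defining $\Lambda$ decrease with $m$. Also $\Lambda>0$, since $A$ contains a point $(\tau,0)$ with $\tau<0$. We claim that

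$$\Phi(x,r)=g(x)+r\Lambda+o(r)\qquad\text{as }(x,r)\to(0,0^+). \tag{22}$$

If $x$ and $x+ra$ have norm at most $\rho\le1$, then

$$g(x+ra)-g(x)\le r\big(2\rho^{1/m}\|a\|_1+(1+1/m)\|P_ma\|_1\big).$$

Letting first $\rho\to0$ and then $m\to\infty$ gives the upper estimate in (22).

For the lower estimate, choose $(\tau_m,a^m)\in A$ with $\|P_ma^m\|_1-\tau_m\to\Lambda$. Along a subsequence, $a^m$ converges coordinatewise to some $\bar a\in\ell_1$. For $0<\theta<1$ we have $|s|^{1+1/n}\ge\theta(|s|-\theta^n)$, and so

$$g(x+ra^m)\ge\sum_{n\le m}|x_n+ra_n^m|^{1+1/n}+\theta\Big(r\|P_ma^m\|_1-\|P_mx\|_1-\sum_{n>m}\theta^n\Big).$$

Subtract $r\tau_m$, apply Fatou's lemma as $m\to\infty$, and let $\theta\uparrow1$. This gives $\Phi(x,r)\ge g(x+r\bar a)+r\Lambda$. Now (21) completes the proof of (22).

For $z=(t,x)\notin\Theta$ near the origin, continuity of $\Phi$ in $r$ gives $\Phi(x,d^N(z))=t$. By (22),

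$$d^N(z)=(1+o(1))\,\frac{t-g(x)}{\Lambda}\qquad\text{as }z\to0,\ z\notin\Theta. \tag{23}$$

Fix $h=(h_0,h')\ne0$, and put $s=d^N(z)/(2N(h))$. From (21) and (23),

$$d^N(z\pm sh)-d^N(z)=\pm sh_0/\Lambda+o(s).$$

Since $d^N$ is concave outside $\Theta$, we obtain $\langle x^*,h\rangle=h_0/\Lambda+o(1)$ uniformly for $x^*\in\partial d^N(z)$. Thus (4) holds, and the outer limit is $\{(1/\Lambda,0)\}$.

Finally, let $e_n$ be the $n$th basis vector. The points $2^{-n}(\frac12,\pm e_n)$ belong to $\Theta$. By (23), the distance from their midpoint to $\Theta$ is asymptotic to $2^{-n-1}/\Lambda$. So (2) fails. $\square$

**Example 4.3 (The CEL hypothesis is needed).** *Some closed subset of $\ell_2$ is outer regular at the origin for every equivalent norm but is not midpoint convex there.*

For $k\ge2$, put $c_k=4^{-k}e_1$ and $r_k=4^{-k-1}/k$, and let

$$H_k=\{x:|x_k|+k^{-1}\|x-c_k\|<r_k\}.$$

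These open sets lie in the disjoint balls $B(c_k;4^{-k-1})$. Let $\Theta$ be the complement of their union. The points $c_k\pm\frac{k}{k+1}r_ke_k$ are nearest points to $c_k$ in $\Theta$, so (2) fails.

If $y\notin H_k$ and $h\in\ell_2$, then $y+h+se_k\notin H_k$ for some $s$ with $|s|=2(|h_k|+\|h\|/k)$. Consequently every subgradient of $d^N$ at a point of $H_k$ satisfies

$$|\langle x^*,h\rangle|\le2N(e_k)\big(|h_k|+\|h\|/k\big).$$

The right side tends to zero as $k\to\infty$, which proves (4).

## 5. Case Study for Finite-Dimensional Constraints

In finite dimensions every closed set is CEL, and every norm that is differentiable away from zero is UG. Here one norm is enough. The necessity proof below localizes Vlasov's argument for almost convex sets [19]. For the Euclidean norm, the equivalence of (a) and (b) is close to the estimates in [1].

**Theorem 5.1 (Outer regularity in finite dimensions).** *Let $X$ be finite-dimensional, with a norm differentiable away from zero. The following are equivalent.*

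*(a) The set $\Theta$ is outer regular at $\bar x$.*

*(b) The set $\Theta$ is midpoint convex at $\bar x$.*

*(c) As $r\downarrow0$,*

$$\gamma(r):=\sup_{x\ne y\in B(\bar x;r)}\frac{\big(2d(\frac{x+y}2)-d(x)-d(y)\big)_+}{\|x-y\|}\to0.$$

*If they hold, then $\partial d$ is a nontrivial outer regular subdifferential at $\bar x$.*

**Proof.** Theorem 3.1 and Proposition 2.2 give (b) ⇒ (a) and the last assertion. Clearly (c) ⇒ (b).

Assume (a), and fix $\varepsilon\in(0,1/2)$ and $R>1$. By (4), $\operatorname{diam}\partial d(x)\le\varepsilon$ for $x\notin\Theta$ near $\bar x$. Let $a$ be the unit vector pointing to such an $x$ from one of its nearest points. Then $d^\circ(x;a)=1$, so every subgradient at $x$ is at least $1-\varepsilon$ on $a$. Thus $d$ increases from $x$ along $a$ at rate at least $1-\varepsilon$.

Let $p,q\in\Theta$ be near $\bar x$, with midpoint $m\notin\Theta$, and put $t=\|p-q\|/2$. A maximizer $x$ of $d(\cdot)-(1-2\varepsilon)\|\cdot-m\|$ on $B(m;Rt)$ lies outside $\Theta$. By the preceding paragraph it cannot be interior to this ball. Hence, with $\varrho$ the modulus of smoothness of the norm,

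$$d(m)+(1-2\varepsilon)Rt\le d(x)\le\tfrac12\big(\|x-p\|+\|x-q\|\big)\le Rt\big(1+\varrho(1/R)\big).$$

So $d(m)/t\le R\varrho(1/R)+2\varepsilon R$. Choosing first $R$ large and then $\varepsilon$ small proves (b).

Assume (b), and take $\delta$ from Proposition 2.5 with $H=\mathbb B$ and a given $\varepsilon>0$. Let $x\neq y$ be near $\bar x$, with midpoint $m$ and $\ell=\|x-y\|$. If $\ell\le\delta d(m)$, then (8) gives $2d(m)-d(x)-d(y)\le\varepsilon\ell$. Otherwise, nearest points $p,q$ to $x,y$ satisfy $\|p-q\|\le(2+2/\delta)\ell$, and

$$2d(m)-d(x)-d(y)\le2d\big(\tfrac{p+q}2\big)=o(\ell).$$

This proves (c). $\square$

For a large class of sets, the approximate convexity used in [15] is therefore close to being forced. The next theorem makes this exact at the reference point. We refer to [7] for o-minimal structures. Semialgebraic and globally subanalytic sets are definable in polynomially bounded ones. The logarithmic estimate in the proof is of the type studied by Házy and Páles [10].

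**Theorem 5.2 (Necessity of approximate convexity for tame sets).** *Let $\Theta$ be a closed subset of Euclidean space that is definable in a polynomially bounded o-minimal structure on the real field. Then $\Theta$ is outer regular at $\bar x$ if and only if it is approximately convex at $\bar x$.*

**Proof.** Approximate convexity implies (2), and hence outer regularity. Conversely, assume outer regularity. The function $\gamma$ in Theorem 5.1(c) is definable and tends to zero. So $\gamma(r)\le r^a$ for some $a>0$ and all small $r$.

Suppose that (5) fails arbitrarily near $\bar x$ with a constant $\gamma_0>0$. By symmetry and definable choice, it fails at definable points $x(r)\ne y(r)$ in $B(\bar x;r)$, with some parameter $t\le1/2$. Put

$$Q_r(t)=\frac{d\big(x(r)+t(y(r)-x(r))\big)-d(x(r))}{t\,\|y(r)-x(r)\|}\in[-1,1]\qquad(0<t\le1).$$

Then $\sup_tQ_r(t)>Q_r(1)+\gamma_0/2$.

The function $\Delta(t)=t(Q_r(t)-Q_r(1))$ extends continuously to $[0,1]$ and vanishes at both ends. It satisfies

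$$2\Delta\big(\tfrac{s+s'}2\big)\le\Delta(s)+\Delta(s')+\gamma(r)|s-s'|.$$

Apply this with a maximizer of $\Delta$ as the midpoint and the nearer end of $[0,1]$ as $s$. This gives $\Delta\le\gamma(r)$, so $Q_r\le Q_r(1)+2\gamma(r)$ on $[1/2,1]$. Taking $s=0$ also gives $Q_r(t/2)\le Q_r(t)+\gamma(r)$. Therefore

$$Q_r(t)\le Q_r(1)+\gamma(r)\big(2+\log_2(1/t)\big). \tag{24}$$

By o-minimality, $Q_r(0^+)$ exists. The supremum of those $\tau\le1$ for which $|Q_r(t)-Q_r(0^+)|\le r$ on $(0,\tau]$ is a positive definable function of $r$. For some $n$ it therefore exceeds $r^n$ for all small $r$. Using (24) for $t\ge r^n$, we conclude that

$$\sup_tQ_r(t)\le Q_r(1)+r^a\big(2+n\log_2(1/r)\big)+2r.$$

This is a contradiction for small $r$. $\square$

We finish with remarks on the gap between the two notions of convexity and on what remains open.

**Remark 5.3 (Outer regular sets that are not approximately convex).** Let $\psi(s,t)$ be bounded near the origin, even in $s$, and of class $C^1$ for $s\ne0$. Suppose that $|s|\,|\nabla\psi(s,t)|\to0$ at the origin. Then $g=s\psi$, extended by zero on $s=0$, is Lipschitz near the origin, and its epigraph is midpoint convex there.

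To see this, consider a disc of radius $\ell$ centered at $(s_0,t_0)$, in a region where $|s||\nabla\psi|\le\delta$. If $|s_0|\ge2\ell$, then $\nabla g$ oscillates by $O(\delta)$ on the disc. Otherwise, on the disc,

$$|g(s,t)-s\,\psi(3\ell,t_0)|\le\delta|s|\big(1+\log(3\ell/|s|)\big)\le3\delta\ell.$$

In both cases $g$ is within $O(\delta\ell)$ of an affine function, which gives (2). Two choices of $\psi$ are of interest.

(i) Let $\psi=\log(s^2+t^2)/\log(s^2+t^4)$. Then $\psi(0,t)=1/2$, while $\psi(-t,t)\to1$. So (5) fails on the chords joining the points of the graph above $(0,t)$ and $(-t,t)$. Every o-minimal structure on the real field that is not polynomially bounded defines the exponential function [14]. Hence Theorem 5.2 fails in every such structure.

(ii) Let $\psi=\sin\log\log(1/|s|)$. The Fréchet normal cone to the epigraph at the origin is then $\{0\}$. Take $W=\mathbb R$, $\varphi(w)=w$ and $f(w)=(0,0,w)$ in (1). At the minimizer $w=0$, the rule of [15, Theorem 3.1] applies, but there is no nontrivial multiplier whose second component is a Fréchet normal. Thus the sharper conclusion of [15, Theorem 5.4] does not extend to all outer regular sets.

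**Remark 5.4 (A nonrectifiable outer regular curve).** The function $g(\theta)=\sum_{n\ge1}2^{-n}n^{-1/2}\cos2^n\theta$ is differentiable only on a null set, and its second differences with step $h$ are uniformly $o(h)$ [20, Chapters II and V]. The parametrization $\theta\mapsto(2+g(\theta))e^{i\theta}$ has the same second-difference property. Its chords have length at least a constant times the angular distance. Its image is therefore a nonrectifiable Jordan curve that is midpoint convex at every point.

By Theorem 5.1 and compactness, $\operatorname{diam}\partial d(x)\to0$ as $d(x)\downarrow0$. Each of these subdifferentials contains a unit vector. So for every $\mu<1$, all subgradients at points near the curve and off it have norm at least $\mu$; that is, the curve has positive $\mu$-reach. This gives a compact topological manifold that is not $C^1$ and has positive $\mu$-reach for all $\mu<1$, as asked for by Borrelli, Follet and Thibert [2, Section 3].

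**Remark 5.5 (Other spaces).** The Banach–Saks property enters the proof of Theorem 3.1 only through the choice of a subsequence of chord directions in Step 4. We have not determined the exact class of UG smooth spaces in which (b) implies (c). Theorem 4.2 excludes $\ell_1$. The cases of $c_0$ and of general separable reflexive spaces are not settled here.

## References

[1] D. Attali, A. Lieutier, D. Salinas: Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes, *Comput. Geom.* 46 (2013) 448–465.

[2] V. Borrelli, J.-B. Follet, B. Thibert: Submanifolds of class $C^{1,\alpha}$ and sets with positive $\mu$-reach, arXiv:2602.12999 (2026).

[3] J. M. Borwein, S. P. Fitzpatrick, J. R. Giles: The differentiability of real functions on normed linear space using generalized subgradients, *J. Math. Anal. Appl.* 128 (1987) 512–534.

[4] J. M. Borwein, H. M. Strójwas: Tangential approximations, *Nonlinear Anal.* 9 (1985) 1347–1366.

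[5] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[6] R. Deville, G. Godefroy, V. Zizler: *Smoothness and Renormings in Banach Spaces*, Longman, Harlow (1993).

[7] L. van den Dries, C. Miller: Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[8] M. Fabian, G. Godefroy, V. Zizler: The structure of uniformly Gâteaux smooth Banach spaces, *Israel J. Math.* 124 (2001) 243–252.

[9] J. R. Giles: Differentiability of distance functions and a proximinal property inducing convexity, *Proc. Amer. Math. Soc.* 104 (1988) 458–464.

[10] A. Házy, Zs. Páles: On approximately midconvex functions, *Bull. London Math. Soc.* 36 (2004) 339–350.

[11] A. D. Ioffe: Coderivative compactness, metric regularity and subdifferential calculus, in: *Constructive, Experimental, and Nonlinear Analysis*, CMS Conf. Proc. 27, AMS, Providence (2000) 123–164.

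[12] J. López-Abad, C. Ruiz, P. Tradacete: The convex hull of a Banach–Saks set, *J. Funct. Anal.* 266 (2014) 2251–2280.

[13] S. Mercourakis: On Cesàro summable sequences of continuous functions, *Mathematika* 42 (1995) 87–104.

[14] C. Miller: Exponentiation is hard to avoid, *Proc. Amer. Math. Soc.* 122 (1994) 257–259.

[15] B. S. Mordukhovich, L. Mou: Necessary conditions for nonsmooth optimization problems with operator constraints in metric spaces, *J. Convex Analysis* 16 (2009) 913–937.

[16] T. S. Motzkin: Sur quelques propriétés caractéristiques des ensembles convexes, *Rend. Accad. Naz. Lincei* 21 (1935) 562–567.

[17] H. V. Ngai, D. T. Luc, M. Théra: Approximate convex functions, *J. Nonlinear Convex Anal.* 1 (2000) 155–176.

[18] R. A. Poliquin, R. T. Rockafellar, L. Thibault: Local differentiability of distance functions, *Trans. Amer. Math. Soc.* 352 (2000) 5231–5249.

[19] L. P. Vlasov: Approximative properties of sets in normed linear spaces, *Russian Math. Surveys* 28(6) (1973) 1–66.

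[20] A. Zygmund: *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, Cambridge (1959).
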